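# Polynomial complexity and fast local convergence of a Newton method for nonconvex problems with pointwise bounds under rough Gaussian perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence rates of Newton methods for bound constrained control problems rest on assumptions about the unknown solution. For nonconvex problems they also leave open how long it takes to get close to that solution. We show that both difficulties disappear when the linear term of the objective is perturbed by a sufficiently rough Gaussian random field of small size $\sigma$. The objective depends on the control through a smoothing operator, has an $\omega$-Hölder continuous Hessian, and may be nonconvex. The Tikhonov parameter may be zero. A randomized method first takes a number of gradient steps that is polynomial in $1/\sigma$, $1/\delta$ and a bound on the data. With probability at least $1-\delta$, its Newton phase then converges with q–order $1+\omega$ to a strict local minimizer of the perturbed problem. Neither strict complementarity nor a second order condition is assumed. Operations are counted in function space, and the bound is uniform in the Tikhonov parameter. We also prove that all stationary points of the perturbed problem satisfy a quantitative strict complementarity condition simultaneously.

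*Key words:* Pointwise bounds, strict complementarity, Newton method, nonconvex optimal control, bang-bang control, smoothed analysis.

## 1 Introduction

We study the problem

$$\begin{aligned}&\text{minimize}\quad F_v(u)\stackrel{\rm def}{=}h(Su)+\int_\Omega\Big(\frac\alpha2u^2+vu\Big)\,dx\\&\text{subject to}\quad u\in\mathcal B\stackrel{\rm def}{=}\{u\in L^2(\Omega):a\le u\le b\}.\end{aligned}\tag{1}$$

Here $\Omega\subset[0,1]^d$ has positive measure, the bounds $-1\le a<b\le1$ are measurable, and $\alpha\ge0$. The operator $S$ maps $L^2(\Omega)$ into a separable Hilbert space $Y$. The function $h$ need not be convex. Control problems for semilinear elliptic equations have this form, see §6.

Our starting point is the paper of Heinkenschloss, Ulbrich and Ulbrich [12]. They modify the affine-scaling method of Coleman and Li [5] so that it converges quadratically in $\mathbb R^n$ without strict complementarity, provided that the strong second order sufficient condition holds. Their motivation comes from optimal control, but they note that parts of their proof do not extend to infinite dimensions. The second order condition is a hypothesis, and the length of the global phase is not estimated. This leaves the question of how much work is needed to solve (1) locally to high accuracy when nothing is known about its solutions.

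Worst-case results are discouraging. Finding $\varepsilon$-stationary points of smooth nonconvex functions in high dimension takes a power of $1/\varepsilon$ evaluations [2]. Computing a Karush-Kuhn-Tucker point of a quadratic function on a box is CLS-complete [10]. We therefore use the smoothed analysis of Spielman and Teng [17]: the data are arbitrary, but the linear term contains a small random component.

**Assumptions.** Fix exponents $0<\nu<1$, $0<\omega\le1$ and $0<\kappa\le\nu/20$. Let $L\ge\max\{1,\alpha\}$ and $0<\sigma\le1$.

(A1) $S$ is linear and bounded. Each $S^*p$ extends, linearly in $p$, to a function on $\mathbb R^d$ with $\|S^*p\|_{H^{d/2+\nu}(\mathbb R^d)}\le L\|p\|$.

(A2) On the convex set $Z=S(\mathcal B)$, the function $h$ is twice differentiable along segments, with gradient $\nabla h(z)\in Y$ and self-adjoint Hessian $\nabla^2h(z)$. Both have norm at most $L$, and $\|\nabla^2h(z)-\nabla^2h(z')\|\le L\|z-z'\|^\omega$.

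(A3) $v$ is a Gaussian random element of $L^2(\Omega)$ with $\mathbb E\|v\|_{L^1}\le L$, and
$$\operatorname{Var}\int_\Omega v\zeta\,dx\ge\sigma^2\|\zeta\|^2_{H^{-d/2-\kappa}(\mathbb R^d)}\qquad\text{for all }\zeta\in L^2(\Omega),\text{ extended by zero.}$$

The model case of (A3) is $v=v_0+\sigma W$. Here $v_0\in L^2(\Omega)$ is arbitrary and $W$ is the Matérn field with covariance $(I-\Delta)^{-d/2-\kappa}$. This field is continuous, so the perturbation has size $O(\sigma)$ in the maximum norm. Small $\kappa$ means that it is rough. It plays the role that independent perturbations of the components play in $\mathbb R^n$.

Given $\delta\in(0,1)$, we call a quantity *polynomial* if it is at most $(2L/(\sigma\delta))^C$, where $C$ depends only on $d,\nu,\omega,\kappa$. Under (A1)–(A3) we prove three results.

- With probability at least $1-\delta$, every stationary point of (1) satisfies strict complementarity in a quantitative form with a polynomial constant (Theorem 5).
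- With probability at least $1-\delta$, polynomially many gradient steps and $O(\log\log(1/\varepsilon))$ Newton steps approximate a strict local minimizer of (1) to accuracy $\varepsilon$ in $L^1$. The Newton phase has q–order $1+\omega$, so it is quadratic if $\nabla^2h$ is Lipschitz continuous (Theorem 8).
- Almost surely (1) has finitely many stationary points, and every local minimizer satisfies the second order sufficient condition (Theorem 9).

All three include the case $\alpha=0$, where the solutions are bang-bang. They concern the perturbed problem. As is usual for function space methods, applications of $S$ and $S^*$, evaluations of derivatives of $h$, and pointwise operations are taken to be exact. The exponents $C$ are large, and we do not try to reduce them.

We now compare with earlier work. The affine-scaling method converges superlinearly in $L^p$ under strict complementarity and second order sufficiency [21]. For $\alpha>0$, semismooth Newton methods converge superlinearly near a solution at which the Newton operators are uniformly invertible [13,20]. The results on higher order in [20,21] and on mesh independence in [14] assume that the set of nearly degenerate points is small. A globally convergent method for strongly convex problems, based on the dual function that we also use, is given in [22]. The method in [1] has global rates for nonconvex problems, but fast convergence requires further conditions. For bang-bang problems, smallness of the nearly degenerate set is a standard hypothesis [3,24]. Related conditions give fast rates for the conditional gradient method [9] and make Newton's method applicable [23]. In $\mathbb R^n$, strict complementarity and second order sufficiency are generic [18], and smoothed complexity bounds for several standard methods are studied in [6]. We know of no earlier polynomial bound for reaching the region of fast convergence in nonconvex problems of the form (1).

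The proof has two parts. First, the rough field removes the nonsmoothness caused by the bounds, uniformly over all adjoint states. This idea comes from the theory of occupation densities [11] and of regularization by noise [4,7]. It is an infinite dimensional effect, as the last example in §6 shows. Second, we let the linear term follow a random walk that ends at $v$. On average the walk supplies no energy, so a descent method cannot gain much in most rounds. This forces the iterates to spend most rounds near well conditioned minimizers. Random walk perturbations are used to stabilize global minimizers in online learning [8]. Our estimate for a single round is in the spirit of the analysis of perturbed gradient descent in [15].

Section 2 sets up the optimality conditions and the basic iteration. Section 3 proves the regularity of the perturbed problem. The algorithm and the main theorem are in Section 4. Section 5 treats inexact linear solves and the remaining stationary points, and Section 6 gives examples.

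**Notations.** The norm and inner product of $Y$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_1$ is the norm of $L^1(\Omega)$. Generic constants $c,C>0$ depend only on $d,\nu,\omega,\kappa$. The centered normal density with variance $t^2$ is $\varphi_t$. Define $k(x)\in Y$ by $\langle k(x),p\rangle=(S^*p)(x)$. By the Sobolev embedding, after multiplying $L$ by a constant,

$$\|k(x)\|\le L,\qquad\|k(x)-k(x')\|\le L|x-x'|^\nu.\tag{2}$$

In particular $Su=\int uk\,dx$, $\|Su\|\le L\|u\|_1$, and $S$ is compact.

## 2 Optimality conditions and basic formulation of the iteration

Let $g\in L^2(\Omega)$ be a deterministic linear term, and put $J_g(u)=\int(\frac\alpha2u^2+gu)\,dx$. Define

$$\psi(x,s)=\max_{a(x)\le y\le b(x)}\Big(sy-\frac\alpha2y^2\Big),$$

and let $\theta(x,s)$ be the largest maximizer. For $\alpha>0$ this is the projection of $s/\alpha$ onto $[a(x),b(x)]$. For $\alpha=0$ it is $b(x)$ if $s\ge0$ and $a(x)$ otherwise. The function $\psi(x,\cdot)$ is convex and $1$-Lipschitz, with right derivative $\theta(x,\cdot)$. For $p\in Y$ set

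$$w_g(p)=S^*p-g,\qquad u_g(p)=\theta(\cdot,w_g(p)),\qquad\Phi_g(p)=\int_\Omega\psi(x,w_g(p))\,dx.$$

Then $u_g(p)$ maximizes $\langle p,Su\rangle-J_g(u)$ over $\mathcal B$, and the maximum is $\Phi_g(p)$. Thus $Su_g(p)$ is a subgradient of the convex function $\Phi_g$, and

$$\operatorname{gap}_g(u,p)\stackrel{\rm def}{=}J_g(u)+\Phi_g(p)-\langle p,Su\rangle\ge0\qquad\text{for all }u\in\mathcal B.$$

A change of the linear term acts as a shift:

$$w_{g+S^*c}(p)=w_g(p-c),\qquad\Phi_{g+S^*c}(p)=\Phi_g(p-c)\qquad(c\in Y).\tag{3}$$

A point $\bar u\in\mathcal B$ is *stationary* if $\operatorname{gap}_g(\bar u,-\nabla h(S\bar u))=0$. This is the first order necessary condition. Every zero $\bar p$ of

$$\Psi_g(p)\stackrel{\rm def}{=}p+\nabla h(Su_g(p))$$

gives a stationary point $\bar u=u_g(\bar p)$, and then

$$F_g(u)-F_g(\bar u)=\operatorname{gap}_g(u,\bar p)+h(Su)-h(S\bar u)-\langle\nabla h(S\bar u),S(u-\bar u)\rangle.\tag{4}$$

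We will apply Newton's method to $\Psi_g$. The in general nonexistent derivative of $\theta$ is replaced by the scaling function

$$D_t(x,s)=\int_{a(x)}^{b(x)}\varphi_t(s-\alpha y)\,dy=\partial_s^2(\psi(x,\cdot)*\varphi_t)(s)\ge0.$$

**Definition 1** *Let $M\ge L$. We call $g$ $M$-regular on the ball $\|p\|<\varrho$ if the following hold there, with $w=w_g(p)$.*

(R1) *For all $t>0$,*
$$\int_\Omega[\theta(x,w+t)-\theta(x,w-t)]\,dx\le Mt,\qquad\big|\{x\in\Omega:\min(|w-\alpha a|,|w-\alpha b|)\le t\}\big|\le Mt.$$

(R2) *$\Phi_g$ is twice continuously differentiable and $\nabla\Phi_g(p)=Su_g(p)$. Its Hessian is compact, has norm at most $M$, and is $M$-Lipschitz.*

(R3) *For all $y\in Y$ and $t\in\{1,\frac12,\frac14,\dots\}$,*
$$\langle\nabla^2\Phi_g(p)y,y\rangle\le M\sup_\Omega|S^*y|^2,\qquad\|\nabla^2\Phi_g(p)-SD_t(\cdot,w)S^*\|\le Mt^{1/3}.$$

*If no radius is mentioned, it is $\varrho=L+2$.*

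At a stationary point, the degenerate set is where $w\in\{\alpha a,\alpha b\}$. So the second inequality in (R1) is a quantitative form of strict complementarity.

The global phase uses the conditional gradient step with a fixed step size:

$$\mathcal T_g(u)=u+\lambda\big(u_g(-\nabla h(Su))-u\big),\qquad\lambda=\frac1{4ML^3}.\tag{5}$$

Its residual is $r_g(z)=z-Su_g(-\nabla h(z))$. With $z=Su$ we have $S\mathcal T_g(u)=z-\lambda r_g(z)$.

**Lemma 2** *Let* (A1), (A2) *hold and let $g$ be $M$-regular. For $u\in\mathcal B$ and $\|p\|,\|p'\|<L+2$,*

$$\operatorname{gap}_g(u,p)\ge\frac{\|u-u_g(p)\|_1^2}{4M},\qquad\|u_g(p)-u_g(p')\|_1\le LM\|p-p'\|,\tag{6}$$

$$F_g(\mathcal T_g(u))\le F_g(u)-\frac{\lambda^2}2\|r_g(Su)\|^2.\tag{7}$$

**Proof.** We omit the argument $x$. The integrand of the gap is $\psi(w)+\frac\alpha2u^2-wu$. It remains nonnegative when $w$ is replaced by $w\pm t$. Hence it is at least

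$$\psi(w)-\psi(w\pm t)\pm tu\ge\pm t\,(u-\theta(w\pm t)).$$

Choose the sign pointwise, integrate, and use (R1). This gives $\operatorname{gap}_g(u,p)\ge t\|u-u_g(p)\|_1-Mt^2$. Optimizing $t$ proves the first part of (6). The second part follows from (R1) with $t=L\|p-p'\|$, since $\theta$ is monotone.

Now let $p=-\nabla h(Su)$ and $r=r_g(Su)$. Convexity of $J_g$ and (A2) give

$$F_g(\mathcal T_g(u))\le F_g(u)-\lambda\operatorname{gap}_g(u,p)+\tfrac12L\lambda^2\|r\|^2.$$

By (6), the gap is at least $\|r\|^2/(4ML^2)=L\lambda\|r\|^2$. This yields (7). $\square$

For regular $g$ and $u\in\mathcal B$ we write

$$G=\nabla^2h(Su),\qquad P=\nabla^2\Phi_g(-\nabla h(Su)),\qquad A_g(u)=I+P^{1/2}GP^{1/2}.\tag{8}$$

Our second order sufficient condition is positive definiteness of $A_g(\bar u)$. If $\alpha>0$, then $P=\alpha^{-1}S\mathbf 1_{\mathcal I}S^*$, where $\mathcal I$ is the inactive set. The condition is then the familiar coercivity of $\alpha I+S^*GS$ on $L^2(\mathcal I)$.

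## 3 Basic estimates for the perturbed problem

Throughout this section $\|\cdot\|_*$ is the norm of $H^{d/2+\kappa}(\mathbb R^d)$.

**Lemma 3** *Let* (A3) *hold, and let $q_1,\dots,q_m$ satisfy $\|\sum c_iq_i\|_*\le\sigma|c|$ for all $c\in\mathbb R^m$. Then $v$ has the law of $v'+\sum\gamma_iq_i$, where $v'$ and the standard normal variables $\gamma_i$ are independent. Moreover, the laws of $v$ and $v+q$ differ by at most $\|q\|_*/\sigma$ in total variation.*

**Proof.** By duality and (A3), $\sum_i(\int_\Omega q_i\zeta)^2\le\operatorname{Var}\int_\Omega v\zeta$. So the covariance operator of $v$ minus $\sum q_i\otimes q_i$ is nonnegative and of trace class. Let $v'$ be Gaussian with this covariance and with the mean of $v$. For the last claim take $m=1$ and $q_1=\sigma q/\|q\|_*$. Adding $q$ then shifts $\gamma_1$ by $\|q\|_*/\sigma$. $\square$

The next lemma shows that the values of $v$ are smoothly distributed on every small cube. It applies both to $D_t$ and to

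$$\tilde D_t(x,s)=\varphi_t(s-\alpha a(x))+\varphi_t(s-\alpha b(x)).$$

Each of these is the convolution of $\varphi_t$ with a measure of mass at most $2$. For $j\ge1$ and $t=2^{-j}$, let $\chi_j$ be $D_t-D_{2t}$ or $\tilde D_t-\tilde D_{2t}$. Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into dyadic cubes whose side $\ell$ satisfies

$$\tfrac12t^{10/(3\nu)}<\ell\le t^{10/(3\nu)}.$$

**Lemma 4** *Let* (A3) *hold, and let $R\ge1$ and $\delta\in(0,1)$. Put $M_0=C(\sigma^{-4}+\sqrt{\log(2R/\delta)})$. With probability at least $1-\delta$, both choices of $\chi_j$ satisfy*

$$\Big|\int_{Q\cap\Omega}\partial_s^i\chi_j(x,y-v(x))\,dx\Big|\le M_0\,2^{-j/3}|Q|\tag{9}$$

*for all $j\ge1$, $Q\in\mathcal Q_j$, $|y|\le R$ and $i\in\{0,1\}$.*

**Proof.** Fix $j$, let $t=2^{-j}$, and write $\chi=\partial_s^i\chi_j$. For $0<\varsigma\le1$ we have

$$|\chi|\le Ct^{-2},\qquad|\partial_s\chi|\le Ct^{-3},\qquad|\chi*\varphi_\varsigma|\le Ct^2\varsigma^{-4}.\tag{10}$$

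The last bound follows by Fourier inversion, because the transform of $\chi_j(x,\cdot)$ at frequency $\xi$ has modulus at most $3t^2\xi^2$.

Divide each $Q$ into $m=t^{-5d}$ cells of side $\ell'=t^5\ell$. Sort the cells into $2^d$ classes according to the parity of their integer coordinates. Take a smooth function that equals one on $[0,1]^d$ and has support in $(-\frac12,\frac32)^d$. Rescale it to a function $\beta_l$ for each cell $l$. Within one class, the $\beta_l$ have disjoint supports. Scaling for integer Sobolev orders, followed by interpolation, therefore gives

$$\Big\|\sum c_l\beta_l\Big\|_*\le C(\ell')^{-\kappa}|c|.$$

By Lemma 3 we may write $v=v'+\varsigma\gamma_l$ on each cell $l$ of this class, where $\varsigma=c\sigma(\ell')^\kappa\le1$. Since $\ell'\ge\frac12t^{25/(3\nu)}$ and $\kappa\le\nu/20$, we have $\varsigma\ge c\sigma t^{5/12}$.

Fix $Q$, $y$ and the class, and condition on $v'$. The variables

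$$X_l=\frac1{|Q|}\int_{\text{cell }l\,\cap\,\Omega}\chi(x,y-v'(x)-\varsigma\gamma_l)\,dx$$

belonging to the cells of this class in $Q$ are independent. By (10),

$$|X_l|\le\frac{Ct^{-2}}m,\qquad|\mathbb EX_l|\le\frac{C\sigma^{-4}t^{1/3}}m.$$

Hoeffding's inequality and $m\ge t^{-5}$ show that, for every $\mu>0$,

$$\mathbb P\Big(\Big|\sum_lX_l\Big|>(C\sigma^{-4}+\mu)t^{1/3}\Big)\le2\exp(-c\mu^2t^{-1/3}).$$

Take a union bound over the classes, the cubes, the choices of $\chi$, and a grid of values $y\in[-R,R]$ with spacing $t^{10/3}$. For given $j$ there are at most $CR2^{Cj}$ events. With $\mu=C\sqrt{\log(2R/\delta)}$, the sum of their probabilities over all $j$ is at most $\delta$. By (10), moving $y$ to the nearest grid point changes the left side of (9) by at most $Ct^{1/3}|Q|$. $\square$

**Theorem 5** *Let* (A1), (A3) *hold, and let $\varrho\ge1$ and $\delta\in(0,1)$. There is $M\le(2L\varrho/(\sigma\delta))^C$ such that, with probability at least $1-\delta$, $v$ is $M$-regular on the ball of radius $\varrho$.*

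*If also* (A2) *holds and $\varrho>L$, then on this event every stationary point $\bar u$ of* (1) *satisfies* (R1) *with $w=-S^*\nabla h(S\bar u)-v$.*

**Proof.** Assume (9) with $R=L\varrho$. Let $\|p\|<\varrho$ and $w=w_v(p)$. By (2), the function $S^*p$ is bounded by $R$ and has $\nu$-Hölder constant at most $R$. Let $K(x)$ be one of $1$, $k(x)^{\otimes2}$, $k(x)^{\otimes3}$, regarded as a multilinear form. Its norm and its Hölder constant are at most $3L^3$.

On each $Q\in\mathcal Q_j$, replace $S^*p$ and $K$ by their values at a corner. This changes them by at most $CRt^{10/3}$ and $CL^3t^{10/3}$, respectively. From (9) and (10) we obtain

$$\Big\|\int_\Omega\partial_s^i\chi_j(x,w(x))K(x)\,dx\Big\|\le CL^3(M_0+R)\,2^{-j/3},\qquad i=0,1.\tag{11}$$

These bounds are summable in $j$, uniformly in $p$. At $t=1$, the functions $D_t$, $\partial_sD_t$ and $\tilde D_t$ are bounded by a constant.

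Take first $K=1$. Summing (11) shows that $\int D_t(x,w)\,dx$ and $\int\tilde D_t(x,w)\,dx$ are at most $CL^3(M_0+R)$ for every dyadic $t\le1$. Since $\varphi_t\ge c/t$ on $[-t,t]$, (R1) follows for these $t$. It follows for all $t>0$ by monotonicity and an increase of $M$.

Next let $\Phi_t(p)=\int(\psi*\varphi_t)(x,w_v(p))\,dx$. Then $|\Phi_t-\Phi_v|\le t$, and

$$\nabla^2\Phi_t(p)=\int D_t(x,w)\,k^{\otimes2}dx=SD_t(\cdot,w)S^*,\qquad\nabla^3\Phi_t(p)=\int\partial_sD_t(x,w)\,k^{\otimes3}dx.$$

By (11), the third derivatives are uniformly bounded for dyadic $t$, and the second derivatives converge uniformly at the rate $t^{1/3}$. By Taylor's formula the gradients converge locally uniformly as well. Hence $\Phi_v$ is twice continuously differentiable, and its Hessian is the limit of the compact operators $\nabla^2\Phi_t$. The subgradient $Su_v(p)$ must be the gradient. This proves (R2) and the second part of (R3). The first part of (R3) follows from

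$$\langle\nabla^2\Phi_t(p)y,y\rangle\le\sup_\Omega|S^*y|^2\int D_t(x,w)\,dx.$$

The claim about stationary points holds because $\|\nabla h\|\le L$. $\square$

## 4 Formulation of the algorithm and convergence analysis

Theorem 5 takes care of strict complementarity. It gives no lower bound for $A_v$, so the algorithm has to find a point where such a bound holds. It does so by changing the linear term slowly.

**Algorithm 1 (Conditional Gradient and Newton Method with a Moving Linear Term)**

*Let $\lambda,\eta>0$, integers $N,T$, and points $x_1,\dots,x_n\in[0,1]^d$ be given. Set $u^0=a$.*

1. *Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Draw $\xi^1,\dots,\xi^\tau$ independently and uniformly from the $2n$ choices $\pm\eta k(x_l)$. For $j=0,\dots,\tau$ put*
$$v^j=v-S^*(\xi^{j+1}+\dots+\xi^\tau).$$
2. *For $j=1,\dots,\tau$, obtain $u^j$ from $u^{j-1}$ by $N$ steps* (5) *with $g=v^j$.*
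3. *Set $p^0=-\nabla h(Su^\tau)$. For $i=0,1,\dots$, stop if $\Psi_v(p^i)=0$. Otherwise let $t$ be the largest number in $\{1,\frac12,\dots\}$ with $t\le\|\Psi_v(p^i)\|^3$, put*
$$\mathcal H_i=I+\nabla^2h(Su_v(p^i))\,S\,D_t(\cdot,w_v(p^i))\,S^*,$$
*and compute $p^{i+1}$ with*
$$\|\mathcal H_i(p^{i+1}-p^i)+\Psi_v(p^i)\|\le\|\Psi_v(p^i)\|^2.\tag{12}$$

Note that $v^\tau=v$, and that all controls generated by the algorithm are feasible.

Given $M\ge L$ and $\Lambda\ge1$, take $\lambda$ from (5) and define

$$\beta=\frac1{8L^2M},\quad V=\frac{2\Lambda}{\lambda^2},\quad N=\Big\lfloor\frac{4V}{\beta^2}\Big\rfloor+1,\quad K=ML+\sqrt V,\quad\gamma=\frac\beta{4\sqrt{NV}}.\tag{13}$$

Let $x_1,\dots,x_n$ be a grid that comes within distance $(\beta/(LM))^{1/\nu}$ of every point of $[0,1]^d$. Its size can be taken polynomial in $L$ and $M$, independently of $\Lambda$. We say that $u$ is *good for $g$* if

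$$\|r_g(Su)\|\le K\eta\qquad\text{and}\qquad A_g(u)\succeq\gamma I.\tag{14}$$

None of the constants in (13) depends on $\eta$. The next lemma shows that a point which is not good permits a decrease that is large compared with $\eta^2$.

**Lemma 6** *Let* (A1), (A2) *hold. Let $\eta$ be so small that $\rho=(\sqrt{NV}+L)\eta$ satisfies*

$$\rho\le\tfrac12,\qquad2ML^2\rho^{1+\omega}\le\tfrac14\beta\eta.\tag{15}$$

*Suppose that $g$ and the $2n$ terms $g'=g+S^*\xi$, $\xi=\pm\eta k(x_l)$, are $M$-regular, and that $u$ is not good for $g$. Then for at least one of these $g'$, the $N$ steps $\mathcal T_{g'}$ started at $u$ decrease $F_{g'}$ by at least $\Lambda\eta^2$.*

**Proof.** Let $z=Su$ and $r=r_g(z)$, and take $G,P$ from (8). For a given $\xi$, let $z_0=z,z_1,\dots$ be the images of the iterates under $S$, and put $r_i=r_{g'}(z_i)$. By (3),

$$r_i=z_i-\nabla\Phi_g(-\nabla h(z_i)-\xi),\qquad z_{i+1}=z_i-\lambda r_i.$$

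Assume that the decrease is less than $\Lambda\eta^2$ for every $\xi$. Then (7) and the Cauchy-Schwarz inequality give

$$\sum_{i<N}\|r_i\|^2<V\eta^2,\qquad\|z_i-z\|\le\sqrt{NV}\,\eta\quad(i\le N).\tag{16}$$

We consider the two ways in which (14) can fail.

1. Let $\|r\|>K\eta$. Then $\|r_0\|\ge\|r\|-ML\eta>\sqrt V\eta$, which contradicts (16).

2. Let $A_g(u)\not\succeq\gamma I$. Since $A_g(u)-I$ is compact and $\gamma\le\frac12$, there is an eigenvalue $\mu<\gamma$ with an eigenvector $e$. The vector $GP^{1/2}e$ is nonzero. Normalizing it gives a unit vector $q$ with

$$(I+GP)q=\mu q.\tag{17}$$

Put $y=Pq$. Then $Gy=(\mu-1)q$, so $1/(2L)\le\|y\|\le M$. By (R2) and (R3),

$$\|y\|^2=\langle Pq,y\rangle\le\langle Pq,q\rangle^{1/2}\langle Py,y\rangle^{1/2}\le M\sup_\Omega|S^*y|.$$

Hence $\sup_\Omega|S^*y|\ge2\beta$. By (2) and the choice of the grid, some $l$ satisfies $|\langle k(x_l),y\rangle|\ge\beta$. For one of the two vectors $\xi=\pm\eta k(x_l)$ we therefore have $|\langle q,r+P\xi\rangle|\ge\beta\eta$. Fix this $\xi$. After replacing $q$ by $-q$ if necessary,

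$$\langle q,r+P\xi\rangle\ge\beta\eta.$$

By (16), $\|z_i-z\|+\|\xi\|\le\rho$. Taylor expansion of $\nabla h$ and $\nabla\Phi_g$, together with (15), yields

$$r_i=r+P\xi+(I+PG)(z_i-z)+\epsilon_i,\qquad\|\epsilon_i\|\le\tfrac12ML^2\rho^2+ML\rho^{1+\omega}\le\tfrac14\beta\eta.$$

Testing with $q$ and using (17), we get

$$\langle q,r_i\rangle\ge\tfrac34\beta\eta+\mu\langle q,z_i-z\rangle.\tag{18}$$

We show by induction that $\langle q,r_i\rangle\ge\beta\eta/2$ for all $i<N$. If this holds for all smaller indices, then

$$\langle q,z_i-z\rangle=-\lambda\sum_{m<i}\langle q,r_m\rangle\in[-\sqrt{NV}\,\eta,\,0].$$

Whatever the sign of $\mu$, the last term in (18) is then at least $-\gamma\sqrt{NV}\eta=-\beta\eta/4$. This completes the induction. It follows that $\sum_{i<N}\|r_i\|^2\ge N\beta^2\eta^2/4>V\eta^2$, again contradicting (16). $\square$

A good point lies in the region of fast convergence.

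**Lemma 7** *Let* (A1), (A2) *hold. There are $M_1\ge1$ and $\eta_1>0$, with $M_1$ and $1/\eta_1$ bounded polynomially in $L,M,K,1/\gamma$, that have the following property. Let $\eta\le\eta_1$, let $g$ be $M$-regular, and let $u$ be good for $g$. Then $\Psi_g$ has a zero $\bar p$ such that:*

i. *The ball $\|p-\bar p\|\le\frac12M_1^{-1/\omega}$ contains $p^0=-\nabla h(Su)$. If $p^i$ lies in this ball, the Newton step* (12) *for $g$ is well defined, $\|\mathcal H_i^{-1}\|\le M_1$, and*
$$\|p^{i+1}-\bar p\|\le M_1\|p^i-\bar p\|^{1+\omega}.$$

ii. *The control $\bar u=u_g(\bar p)$ satisfies*
$$F_g(u')-F_g(\bar u)\ge M_1^{-1}\|u'-\bar u\|_1^2\quad\text{for all }u'\in\mathcal B\text{ with }\|S(u'-\bar u)\|\le M_1^{-1}.$$

**Proof.** We drop the index $g$, put $z=Su$, and take $G,P,A$ from (8). Each smallness requirement below bounds a radius or $\eta$ by an inverse polynomial in $L,M,K,1/\gamma$.

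i. The operator $\mathcal H_*=I+GP$ has the inverse $I-GP^{1/2}A^{-1}P^{1/2}$. Its norm is at most $\Gamma=1+LM/\gamma$. On the ball $\|p\|<L+2$, the map $\Psi$ is differentiable with

$$\Psi'(p)=I+\nabla^2h(\nabla\Phi(p))\nabla^2\Phi(p),\qquad\|\Psi'(p)\|\le2LM.$$

The derivative is $\omega$-Hölder continuous with a polynomially bounded constant $M_2$. Moreover, $\|\Psi(p^0)\|\le LK\eta$ by (14).

Let $U$ be the closed ball of radius $\rho_1\le1$ about $p^0$. For $p\in U$,

$$\|\Psi'(p)-\mathcal H_*\|\le LM(M\rho_1+K\eta)^\omega+LM\rho_1.$$

Choose $\rho_1$ and $\eta$ so that this is at most $1/(4\Gamma)$ and $\Gamma LK\eta\le\rho_1/4$. Then $p\mapsto p-\mathcal H_*^{-1}\Psi(p)$ is a contraction of $U$ into itself. Its fixed point $\bar p$ satisfies

$$\|\bar p-p^0\|\le2\Gamma LK\eta\le\rho_1/2.\tag{19}$$

Suppose that $e_i=\|p^i-\bar p\|\le\min\{\rho_1/2,1/(8\Gamma L^2M^2)\}$. Then $\|\Psi(p^i)\|\le2LMe_i$. By (R3) and the choice of $t$,

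$$\|\mathcal H_i-\Psi'(p^i)\|\le LM\|\Psi(p^i)\|\le2L^2M^2e_i\le1/(4\Gamma).$$

Hence $\|\mathcal H_i^{-1}\|\le2\Gamma$, and (12) implies

$$e_{i+1}\le2\Gamma\big(M_2e_i^{1+\omega}+6L^2M^2e_i^2\big).$$

Assertion i follows by taking $M_1$ large and then, in view of (19), $\eta$ small.

ii. Let $P_\epsilon=P+\epsilon I$, where $0<\epsilon\le1$ satisfies $2L\sqrt{(M+1)\epsilon}\le\gamma/2$. Since $\|P_\epsilon^{1/2}-P^{1/2}\|\le\sqrt\epsilon$, we have $I+P_\epsilon^{1/2}GP_\epsilon^{1/2}\succeq\frac\gamma2I$. Thus

$$G+P_\epsilon^{-1}\succeq4\gamma_1I,\qquad\gamma_1=\frac\gamma{8(M+1)}.$$

Let $e=S(u'-\bar u)$ and $q=P_\epsilon^{-1}e$. If $\eta$ and $\|e\|$ are small enough, then $M(\|\bar p-p^0\|+\|q\|)\le\epsilon$. Hence $\nabla^2\Phi\preceq P_\epsilon$ on the segment from $\bar p$ to $\bar p+q$. From $\operatorname{gap}(u',\bar p+q)\ge0$ we obtain

$$\operatorname{gap}(u',\bar p)\ge\langle q,e\rangle-\tfrac12\langle P_\epsilon q,q\rangle=\tfrac12\langle P_\epsilon^{-1}e,e\rangle.$$

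The remaining terms in (4) are at least

$$\tfrac12\langle Ge,e\rangle-\tfrac L2(\|S\bar u-z\|+\|e\|)^\omega\|e\|^2,$$

and $\|S\bar u-z\|\le M\|\bar p-p^0\|+K\eta$. For small $\eta$ and $\|e\|$ we conclude that $F(u')-F(\bar u)\ge\gamma_1\|e\|^2$. On the other hand, (4) and (6) give

$$F(u')-F(\bar u)\ge\frac{\|u'-\bar u\|_1^2}{4M}-\frac L2\|e\|^2.$$

The two estimates together prove ii. $\square$

We can now bound the total work.

**Theorem 8** *Let* (A1)–(A3) *hold and let $\delta\in(0,1)$. There are a polynomial quantity $M_*$ and parameters for Algorithm 1, depending only on $d,\nu,\omega,\kappa,L,\sigma,\delta$, such that step 2 takes at most $M_*$ conditional gradient steps. Moreover, the following hold with probability at least $1-\delta$ with respect to $v$ and the random choices in step 1.*

i. *The Newton iterates are well defined. They reach or converge to a zero $\bar p$ of $\Psi_v$, and with $\bar u=u_v(\bar p)$,*
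$$\|p^{i+1}-\bar p\|\le M_*\|p^i-\bar p\|^{1+\omega},\qquad\|u_v(p^i)-\bar u\|_1\le M_*\,2^{-(1+\omega)^i}.$$

ii. *$\bar u$ is a strict local minimizer of* (1), *with*
$$F_v(u)\ge F_v(\bar u)+M_*^{-1}\|u-\bar u\|_1^2\quad\text{for all }u\in\mathcal B\text{ with }\|S(u-\bar u)\|\le M_*^{-1}.$$

**Proof.** It suffices to obtain the failure probability $5\delta$ for $\delta\le1/5$.

Take $M$ from Theorem 5 with $\varrho=L+3$. This fixes $\lambda$, $\beta$ and the grid. Put

$$s=\frac{\delta\sigma}{L^2},\qquad\Delta=\frac{6L^2}\delta,\qquad\Lambda=\frac{2n\Delta}{\delta s^2},$$

and define the other constants by (13). Finally choose $T$ so large that $\eta=s/\sqrt T$ satisfies (15) and $\eta\le\eta_1$. All these quantities and their reciprocals are polynomial. Step 2 takes at most $NT$ steps.

*A forward process.* We first analyze a different experiment. Let $v^0$ have the law of $v$, and let $\tau,\xi^1,\dots,\xi^T$ be drawn as in step 1, independently of $v^0$. Put

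$$c^j=\xi^1+\dots+\xi^j,\qquad v^j=v^0+S^*c^j,$$

and define $u^j$ by step 2 for $j\le T$.

With probability at least $1-2\delta$, the term $v^0$ is $M$-regular on the ball of radius $L+3$ and satisfies $\|v^0\|_1\le L/\delta$. Condition on such a $v^0$. By (3), $v^0+S^*c$ is $M$-regular whenever $\|c\|\le1$.

Let $T_*$ be the first $j\le T$ with $\|c^j\|>\frac12$, and let $T_*=T$ if there is none. Since $L\eta\le\frac12$, we have $\|c^j\|\le1$ for $j\le T_*$. The sequence $c^j$ is a martingale with $\mathbb E\|c^T\|^2\le s^2L^2\le\delta^2$. Doob's inequality gives

$$\mathbb P(\tau\ge T_*)\le4\delta^2\le\delta.$$

Let $\Delta_j=F_{v^j}(u^{j-1})-F_{v^j}(u^j)$ be the decrease in round $j$. By (7), it is nonnegative for $j\le T_*$. Furthermore,

$$F_{v^j}(u^j)-F_{v^{j-1}}(u^{j-1})=\langle\xi^j,Su^{j-1}\rangle-\Delta_j.$$

The inner product has mean zero given the earlier rounds. Summing up to the stopping time $T_*$ yields

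$$\mathbb E\sum_{j\le T_*}\Delta_j=F_{v^0}(u^0)-\mathbb EF_{v^{T_*}}(u^{T_*})\le2L^2+\frac\alpha2+2\|v^0\|_1+L\le\Delta.\tag{20}$$

Let $B_j$ be the event that $j<T_*$ and $u^j$ is not good for $v^j$. It is determined by the first $j$ rounds. On $B_j$, Lemma 6 shows that $\Delta_{j+1}\ge\Lambda\eta^2$ with conditional probability at least $1/(2n)$. Since $T\eta^2=s^2$, (20) implies

$$\mathbb P(B_\tau)=\frac1T\sum_{j=0}^{T-1}\mathbb P(B_j)\le\frac{2n\Delta}{\Lambda s^2}=\delta.$$

Thus, with probability at least $1-4\delta$ in the forward experiment, $v^\tau$ is $M$-regular and $u^\tau$ is good for $v^\tau$.

*Transfer to the algorithm.* The event just described depends only on $(v^0,\tau,\xi^1,\dots,\xi^\tau)$. In Algorithm 1, the variables $\tau$ and $\xi^j$ have the same law as in the forward experiment, and the iterates are the same functions of this tuple. The only difference is that $v^0=v-S^*c^\tau$.

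Condition on $\tau$ and the $\xi^j$, and apply Lemma 3 and (A1). The two laws of the tuple differ in total variation by at most

$$\frac L\sigma\,\mathbb E\|c^\tau\|\le\frac{L^2s}\sigma=\delta.$$

In Algorithm 1 we have $v^\tau=v$. So with probability at least $1-5\delta$, $v$ is $M$-regular and $u^\tau$ is good for $v$.

Lemma 7 now applies. The numbers $\varepsilon_i=M_1^{1/\omega}\|p^i-\bar p\|$ satisfy $\varepsilon_0\le\frac12$ and $\varepsilon_{i+1}\le\varepsilon_i^{1+\omega}$. Together with (6), this proves i. Assertion ii is Lemma 7 ii. $\square$

For $\alpha=0$, the control $\bar u$ takes only the values $a(x)$ and $b(x)$. It is therefore also a strict local minimizer of the problem in which $u$ is restricted to these two values.

## 5 Inexact solution of linear systems and the other stationary points

Step 3 hides no hard subproblem. On the event of Theorem 8, both $\|\mathcal H_i\|$ and $\|\mathcal H_i^{-1}\|$ are polynomial. The conjugate gradient method for the normal equations therefore halves the residual in polynomially many iterations. As long as $\|\Psi_v(p^i)\|\ge\varepsilon$, with $\varepsilon\le1$, the accuracy (12) costs a polynomial multiple of $\log(2/\varepsilon)$ applications of $S$, $S^*$ and $\nabla^2h$.

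Theorem 8 gives polynomial constants at the minimizer that the algorithm finds. For all other local minimizers we have a qualitative result. It is a function space counterpart of [18], and its proof follows the transversality argument of Smale [16].

**Theorem 9** *Let* (A1)–(A3) *hold. Almost surely,* (1) *has finitely many stationary points, and $A_v(\bar u)$ is positive definite at every $L^1$-local minimizer $\bar u$. Each local minimizer has quadratic growth in $L^1$, and step 3 of Algorithm 1 converges locally to $-\nabla h(S\bar u)$ with q–order $1+\omega$.*

**Proof.** By Theorem 5, almost surely $v$ is regular on every ball, with a constant that depends on the ball. By (3), this property is invariant under adding $S^*c$. It implies that $\Psi_v$ is continuously differentiable on $Y$ and that $\Psi_v'-I$ is compact. By (6), the stationary points correspond one to one to the zeros of $\Psi_v$.

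Let $Y_m$ be spanned by the first $m$ vectors of an orthonormal basis of $Y$. Call a zero $p$ *$m$-degenerate* if $\Psi_v'(p)$ is singular and its range together with $Y_m$ spans $Y$. The range is closed and has finite codimension. Hence every zero with singular derivative is $m$-degenerate for some $m$.

Fix $m$. The set of $v$ with an $m$-degenerate zero is the projection of a Borel set, so it is universally measurable. By Lemma 3 we may write $v=v'+S^*c$, where $c$ is a nondegenerate Gaussian vector in $Y_m$ independent of $v'$. By (3),

$$\Psi_v(p)=\Psi_{v'}(p-c)+c.$$

For fixed $v'$, the set

$$\mathcal M=\{q:\Psi_{v'}(q)\in Y_m,\ \operatorname{range}\Psi_{v'}'(q)+Y_m=Y\}$$

is a separable $C^1$ manifold of dimension $\dim Y_m$. An $m$-degenerate zero makes $-c$ a critical value of $\Psi_{v'}:\mathcal M\to Y_m$. By Sard's theorem this has probability zero.

So almost surely $\Psi_v'$ is invertible at every zero. The zeros are then isolated. They form a closed subset of the compact set $-\nabla h(Z)$, so there are finitely many.

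Let $\bar u=u_v(\bar p)$ be stationary, and suppose that $A_v(\bar u)$ is not positive definite. As in (17), there is a unit vector $q$ with $(I+GP)q=\mu q$ and $\mu\le0$. Invertibility gives $\mu<0$, and clearly $Pq\ne0$. The controls $u_s=u_v(\bar p+sq)$ tend to $\bar u$ in $L^1$ as $s\to0$. Expanding (4), we find

$$F_v(u_s)-F_v(\bar u)=\tfrac12s^2\big(\langle Pq,q\rangle+\langle GPq,Pq\rangle\big)+o(s^2)=\tfrac12s^2\mu\langle Pq,q\rangle+o(s^2).$$

Hence $\bar u$ is not a local minimizer.

At a local minimizer we therefore have $A_v(\bar u)\succeq\gamma I$ for some $\gamma>0$, and $r_v(S\bar u)=0$. The remaining claims follow from the proof of Lemma 7, in which now $\bar p=p^0$. $\square$

## 6 Three examples

The first example verifies the assumptions for semilinear elliptic control. Let $d\le3$ and let $\Omega$ be a $C^{1,1}$ domain. Consider

$$\min_{u\in\mathcal B}\int_\Omega\Big(j(x,y)+\frac\alpha2u^2+vu\Big)dx,\qquad-\Delta y+f(y)=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega.$$

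Here $f\in C^3(\mathbb R)$ is nondecreasing. The function $j$ is measurable in $x$ and of class $C^3$ in $y$. It and its $y$-derivatives are bounded for bounded $y$. No convexity of $j$ is needed.

Take $Y=L^2(\Omega)$ and $S=(-\Delta)^{-1}$. By $H^2$ regularity and an extension operator, (A1) holds with $\nu=\frac12$. With $z=Su$, the state equation reads $y+Sf(y)=z$. By the standard theory [19] and the inverse function theorem, it defines a $C^3$ map $z\mapsto y$ on $C(\bar\Omega)$, bounded on $Z$. Its derivative is

$$E=I-(-\Delta+f'(y))^{-1}f'(y).$$

For $h(z)=\int j(x,y)\,dx$ and $q=(-\Delta+f'(y))^{-1}j_y$, we compute

$$\nabla h(z)=E^*j_y,\qquad\nabla^2h(z)=E^*\big(j_{yy}-f''(y)q\big)E.$$

Since $f'\ge0$, the resolvent is uniformly bounded on $L^2$ and on $L^\infty$. So these derivatives are bounded on $Z$, and $\nabla^2h$ is Lipschitz with respect to the maximum norm of $z$. The set $Z$ is bounded in $W^{2,4}\subset C^{0,1}$, which gives

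$$\|z-z'\|_{L^\infty}\le\text{const}\cdot\|z-z'\|_{L^2}^{2/(d+2)}\qquad\text{on }Z.$$

Thus (A2) holds with $\omega=2/(d+2)$. If $f=0$ and $j$ is quadratic in $y$, possibly indefinite, then $\omega=1$. For fixed data and $\kappa\le1/40$, Theorem 8 gives a number of linear and semilinear elliptic solves in the global phase that is polynomial in $1/\sigma$ and $1/\delta$, uniformly for $\alpha\in[0,1]$.

The second example shows that the perturbation is needed in Theorem 5, and that $M$ must grow like a power of $1/\sigma$. Keep $S$, and let $h(z)=\frac12\|z\|^2$, $\alpha=0$ and $b=-a=1$. For $v=0$ the minimizer is $\bar u=0$, and $w$ vanishes identically. So the measure condition in (R1) fails for every $M$. For $v=\sigma W$, comparison with $u=0$ gives $\frac12\|S\bar u\|^2\le\sigma\|W\|_1$. Hence $\|w\|_1=O(\sqrt\sigma)$ with probability at least $\frac34$. On this event, (R1) forces $M$ to be at least a constant multiple of $\sigma^{-1/2}$.

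The third example shows that Theorem 5 has no counterpart with polynomial constants in finite dimensions. On $[0,1]^{m+1}$ minimize

$$\frac12y_0^2+y_0\Big(\sum_{i=1}^m2^{-i}y_i-\frac12\Big)+2\sum_{i=1}^my_i(1-y_i)+\sum_{i=0}^mv_iy_i,$$

where $|v_i|\le\frac14$. Choose $y_1,\dots,y_m\in\{0,1\}$ so that

$$y_0=\tfrac12-v_0-\sum_{i=1}^m2^{-i}y_i\in[0,2^{-m}).$$

The bounds on $y_1,\dots,y_m$ are strictly complementary, and the derivative with respect to $y_0$ vanishes. So this point is a strict local minimizer. It is within $2^{-m}$ of being degenerate, whatever the perturbation is.

## 7 Conclusions

Under a rough Gaussian perturbation of the linear term, the usual hypotheses of Newton's method for problems with pointwise bounds become conclusions. Strict complementarity holds at all stationary points with a polynomial constant. A local minimizer that satisfies the second order condition with a polynomial constant is reached by polynomially many elementary steps. From there the convergence has q–order $1+\omega$. The results hold for nonconvex objectives and uniformly down to $\alpha=0$.

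Three questions are left open. The restriction $\kappa\le\nu/20$ comes from the proof of Lemma 4, and we do not know the correct threshold. In particular, the smoother perturbation produced by white noise in the desired state of an elliptic problem is not covered. We have not analyzed discretizations of Algorithm 1. Finally, we do not know whether the bound holds for a descent method that keeps the linear term fixed.
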